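\documentclass[11pt]{article}
\usepackage{times,natbib,amsmath,amsthm,amssymb,xspace}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\algo}{\textsc{L-Sample}\xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}

\title{Parallel Sampling in Log-supermodular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to draw joint samples from a log-supermodular model when its
marginals can be computed. The chain rule does this in $n$ sequential steps,
and the best general parallel reduction needs about $\sqrt n$ rounds.
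Polylogarithmic bounds were known for distributions with bounded covariance, a
condition that attractive models violate at phase transitions. We show that
\emph{every} log-supermodular distribution can be sampled to total variation
error $\eps$ in $O(\log^5(n/\eps))$ rounds of marginal inference. Nothing is
assumed about the strength or the order of the interactions, and only the unary
potentials change between calls. The sampler reveals each variable at a speed
inversely proportional to its susceptibility, and the core of the analysis is a
proof that all susceptibilities are stable along the way. We also show that
general distributions need $\widetilde\Omega(n^{1/3})$ rounds with the same
oracle. As consequences, sampling, marginal inference and approximating the
partition function are equivalent in parallel for log-supermodular models, and
the zero-field ferromagnetic Ising model on planar graphs has an RNC sampler at
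every temperature.
\end{abstract}

\section{Introduction}

Marginals describe the uncertainty of one variable at a time. Many decisions
depend instead on the joint behavior of the variables, for example on the area
of a segmented object or on whether it is connected. Such questions are usually
answered by sampling. In principle the two tasks are equivalent \citep{jvv}: we
compute a marginal, draw that variable, condition on the outcome and repeat.
However, each step has to wait for the previous one. Even if marginal inference
is perfectly parallel, the resulting sampler is sequential.

We ask whether this dependence can be removed for \emph{log-supermodular}
models. These are distributions $P(A)=\frac1\Z\exp(-F(A))$ over the subsets of a
ground set $V$ of size $n$, where $F$ is submodular. They include ferromagnetic
Ising models with arbitrary fields, random-cluster models, and the higher-order
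attractive priors used in image segmentation. Their characteristic feature is
that large groups of variables move together, and this is also what makes it
difficult to draw many variables at once.

\paragraph{Related work.}
Inference in general log-supermodular models was introduced by \citet{dk14}.
\citet{dk15} reduced the resulting variational problem to a single minimum norm
point computation and gave a parallel message passing scheme for it. That method
returns a factorized approximation, so it does not represent the correlations.
Accurate inference is \#BIS-hard \citep{gj07}, and \citet{liuyin} recently gave
an algorithm for it that runs in time $\exp(\widetilde O(n^{1/3}))$.

The closest work to ours is that of \citet{ahlvxy}. They use the same kind of
oracle and the same diffusion, and obtain polylogarithmic depth under a
stability assumption that bounds the covariance for all unary potentials. This
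covers determinantal point processes. In an attractive model, by contrast, the
covariance can have an eigenvalue of order $n$. For arbitrary distributions,
\citet{agr} showed that $\widetilde O(n^{2/3})$ rounds of conditional marginal
queries suffice and that $\widetilde\Omega(n^{1/3})$ are necessary. The upper
bound was later improved to $\widetilde O(n^{1/2})$ \citep{autospec}. Parallel
samplers are also known for particular models, such as the ferromagnetic Ising
model with consistent fields bounded away from zero \citep{cgzz}. The opposite
reduction, from counting to sampling, is known to parallelize \citep{hklyz}.

\paragraph{Our contributions.}
First, we show that polylogarithmically many rounds of marginal inference
suffice to sample from any log-supermodular model. Second, we prove the
structural result behind this bound: if every variable is observed through noise
matched to its susceptibility, then with high probability no susceptibility
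grows by more than a constant factor. Third, we give a polynomial lower bound
for general distributions with the same oracle, so the exponential speedup is
due to log-supermodularity. Finally, we derive an RNC sampler for planar
ferromagnetic Ising models. Our main theorem is a reduction. It does not provide
a polynomial-time algorithm for the marginals of a general log-supermodular
model, and we leave that question open.

\section{Background: Log-supermodular models and their marginals}

We identify subsets of $V=\{1,\dots,n\}$ with vectors in $\{0,1\}^n$, and compare
vectors coordinatewise. A distribution $P$ is log-supermodular if
\[
  P(x\wedge x')\,P(x\vee x')\ \ge\ P(x)\,P(x')\qquad\text{for all }x,x'.
\]
We allow zero probabilities, so the model may contain hard constraints.

\paragraph{Examples.}
We can take $F$ to be any sum of modular terms, cut functions, and potentials
$\phi(|A\cap R|)$ with $\phi$ concave and $R\subseteq V$. Another example is the
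random-cluster model. Its ground set is the edge set of a graph, and
$P(A)\propto q^{k(A)}\prod_{e\in A}v_e$, where $q\ge1$ and $k(A)$ is the number
of connected components. Variables with ordered labels are covered by using one
indicator for each threshold.

\paragraph{Modular perturbations.}
For $y\in\R^n$ we write
\[
  \Lambda(y)=\ln\sum_xP(x)e^{\ip yx},\qquad
  P_y(x)=P(x)e^{\ip yx-\Lambda(y)}.
\]
Thus $P_y$ is the same model with different unary potentials, and it is again
log-supermodular. Its marginals are $m(y)=\nabla\Lambda(y)$ and its covariance
matrix is $C(y)=\nabla^2\Lambda(y)$. By the FKG inequality \citep{fkg},
increasing functions are nonnegatively correlated under any log-supermodular
distribution. Hence $C(y)$ has nonnegative entries, and
\begin{equation}\label{eq:mono}
  y\le y'\quad\Longrightarrow\quad m(y)\le m(y').
\end{equation}
Since $P_{y'}(x)\ge e^{-\|y-y'\|_1}P_y(x)$, we also have
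$\TV(P_y,P_{y'})\le n\|y-y'\|_\infty$.

\paragraph{The marginal oracle.}
An \emph{$\eta$-accurate marginal oracle} takes $y$ and returns any
$\hat m\in[0,1]^n$ with $\|\hat m-m(y)\|_\infty\le\eta$. Its errors may be
adversarial and need not be consistent between calls. In one \emph{round}, an
algorithm submits a batch of queries and receives all the answers. An RNC
algorithm is a randomized algorithm that uses polynomially many processors and
polylogarithmic time, both measured in the input size and the inverse accuracy.

\section{Sampling with stochastic localization}

We now review stochastic localization \citep{eldan13,cheneldan}, which replaces
the conditioning steps of the chain rule with gradual changes of the unary
potentials. Given a starting point $Y_0=y$ and \emph{speeds} $a_i>0$, consider
\begin{equation}\label{eq:sde}
  dY_{t,i}=a_i\big(m_i(Y_t)-\tfrac12\big)\,dt+\sqrt{a_i}\,dB_{t,i},
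\end{equation}
where $B$ is a standard Brownian motion in $\R^n$. One can think of $P_{Y_t}$ as
the posterior after observing each variable $i$ in Gaussian noise, with
signal-to-noise ratio $a_it$. The following facts are standard.

\begin{lemma}\label{lem:ito}
The processes $P_{Y_t}(x)$ and $m(Y_t)$ are martingales. For every $z\in\R^n$,
\[
  \frac{d}{dt}\E\big[\Lambda(Y_t+z)-\Lambda(Y_t)\big]
  =-\frac12\,\E\sum_ia_i\big(m_i(Y_t+z)-m_i(Y_t)\big)^2 .
\]
\end{lemma}

To sample, we can therefore run the process until $P_{Y_t}$ is close to a point
mass, and return that point. The process can be simulated in parallel by
\emph{Picard iteration} \citep{shenlee,acv}: guess a whole trajectory, evaluate
the drift along it in one round, integrate, and repeat. This converges quickly
on time intervals that are short compared to the inverse Lipschitz constant of
the drift. With equal speeds, a single tightly coupled group of $k$ variables
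can force intervals of length $1/k$. In the worst case the standard analysis
then gives nothing better than the chain rule.

\section{Sampling $\equiv$ Marginal inference}

Our main result is that this obstacle can always be avoided.

\begin{thm}\label{thm:main}
Let $P$ be a log-supermodular distribution on $\{0,1\}^n$ and let
$0<\eps\le1/2$. Given an $\eta$-accurate marginal oracle with
$\eta=c\,(\eps/n)^{10}$, where $c>0$ is an absolute constant, we can sample from
a distribution within total variation distance $\eps$ of $P$ using
$O(\log^5(n/\eps))$ rounds and $\widetilde O(n/\eps^2)$ queries in total.
\end{thm}

The bounds do not depend on the magnitude of $F$, on the size of its factors, or
on the number of modes of $P$. The computation between rounds consists of
coordinatewise arithmetic, maxima and prefix sums, so it is parallel as well.
Some assumption on $P$ is necessary, as the next result shows. Its proof adapts
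the hidden block construction of \citet{agr} to our oracle, which accepts
arbitrary unary potentials.

\begin{thm}\label{thm:lower}
Fix $c'>0$. Consider a randomized algorithm that makes at most $n^{c'}$ queries
in fewer than $\lfloor n^{1/3}/\ln n\rfloor$ rounds. There are a positive
distribution $P$ on $\{0,1\}^n$ and an $n^{-c'}$-accurate marginal oracle for
it, such that the output of the algorithm has total variation distance $1-o(1)$
from $P$.
\end{thm}

Theorem~\ref{thm:main} yields a parallel version of the equivalence of
\citet{jvv}.

\begin{coro}\label{coro:equiv}
Consider a family of submodular functions with $F(\emptyset)=0$ that is closed
under adding modular functions, where the input includes a bound
$M\ge\max|F|$ in unary. If one of the following tasks has an RNC algorithm on
this family, then all three do: approximating the marginals, approximating $\Z$
to small relative error, and approximate sampling.
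\end{coro}

All proofs are in the appendix.

\section{The susceptibility perspective}\label{sec:chi}

To choose the speeds we need to know how sensitive each marginal is. For a
general distribution this depends on all directions in $\R^n$.
By~\eqref{eq:mono}, in an attractive model the worst perturbations of a given
$\ell_\infty$ norm are those that shift all unary potentials together. We
therefore study the differences
\[
  \delta_i(y,s)=m_i(y+s\one)-m_i(y-s\one)\in[0,1],\qquad s\ge0,
\]
which are nondecreasing in $s$. From now on we fix
\[
  \ell=\lceil\log_2(n/\eps)\rceil+\ell_0,\qquad
  \varphi=2^{-\ell},\qquad
  \Sc=\{2^k: k\in\mathbb Z,\ -3\ell\le k\le\ell\},
\]
\[
  \gamma=\frac1{50000\,\ell^2},\qquad
  \beta=\frac{\gamma}{560\,\ell},\qquad
  W=\Big\lceil\frac{3\ell}\beta\Big\rceil,\qquad
  \xi=\frac{\eps}{10W}.
\]
Here $\ell_0\ge10$ is an absolute constant, large enough that
$100\,\ell W\le2^\ell$. Note that $W=O(\ell^4)$ and $|\Sc|\le5\ell$.

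\begin{defn}
The \emph{susceptibility} of variable $i$ at $y$ is
\[
  \chi_i(y)=\varphi+\max_{s\in\Sc}\frac{\delta_i(y,s)}s .
\]
A vector $b$ is \emph{admissible} at $y$ if
$\chi_i(y)\le b_i\le\chi_i(y)+2\varphi$ for all $i$. An \emph{epoch} from $y$ is
the process~\eqref{eq:sde} on $[0,1]$ with speeds $a_i=\gamma/b_i$, for some
admissible $b$.
\end{defn}

All susceptibilities can be estimated in one round. They control the marginals
at every scale.

\begin{lemma}\label{lem:basic}
For all $y$, $i$ and $s\ge0$ we have $\delta_i(y,s)\le2\chi_i(y)s$ and
$\sum_jC_{ij}(y)\le\chi_i(y)/2$. In particular,
$|m_i(y+z)-m_i(y)|\le2\chi_i(y)\|z\|_\infty$ for all $z\in\R^n$.
\end{lemma}

Adapting the speed of localization to the covariance goes back to
\citet{eldan13}, who uses a full matrix. That would introduce new pairwise
interactions, which the oracle cannot handle. For log-supermodular models,
diagonal speeds already make geometric progress. We measure it with the
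potential
\[
  \Phi(y)=\sum_{s\in2\Sc}
  \frac{\Lambda(y+s\one)+\Lambda(y-s\one)-2\Lambda(y)}{s^2},
  \qquad 2\Sc=\{2s:s\in\Sc\},
\]
which is a multiscale version of the variance of $|A|$.

\begin{lemma}\label{lem:progress}
We have $\sum_i\chi_i(y)\le4\Phi(y)+n\varphi$. Every epoch from $y$ satisfies
\[
  \E\,\Phi(Y_1)\le(1-\beta)\,\Phi(y)+\beta n\varphi .
\]
\end{lemma}

The difficulty is that the speeds are chosen at the start of an epoch, while the
susceptibilities keep changing. A martingale argument shows that a given
$\delta_i$ grows by a factor $K$ with probability at most $1/K$. This is too
weak, because we need control of all $n$ variables at once. The following
inequality lets us amplify it.

\begin{lemma}\label{lem:harnack}
Suppose that $\kappa_i>0$ and $\delta_i(y,s)\le\kappa_is$ for all $i$ and all
$s\ge0$. Then for all $z\in\R^n$, $s>0$ and $p>1$,
\[
  \delta_i(y+z,s)\ \le\
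  \exp\Big(2p\sum_j\kappa_jz_j^2\Big)\,\delta_i(y,2s)^{1-1/p}.
\]
\end{lemma}

In words, a perturbation that is small in a weighted Euclidean norm can increase
every $\delta_i$ only by a bounded \emph{factor}, up to a change of scale and a
negligible additive term. Euclidean perturbations are exactly what Gaussian
isoperimetry needs to turn a constant probability into one close to $1$. The
lemma itself assumes bounded susceptibilities, so we apply it inductively in
time. This gives the central result of this section.

\begin{thm}\label{thm:stable}
In any epoch, with probability at least $1-\xi$,
\[
  \chi_i(Y_t)\le65\,b_i\qquad\text{for all }i\in V\text{ and all }t\in[0,1].
\]
\end{thm}

\section{Parallel simulation}\label{sec:algo}

We can now describe the sampler, which we call \algo. Let
$N=\lceil n/\xi^2\rceil$, and assume that the oracle has accuracy
$\eta\le2^{-10\ell}$. Start from $y=0$ and repeat the following steps $W$ times.
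\begin{enumerate}
\item In one round, query $y\pm s\one$ for all $s\in\Sc$. Set
\[
  b_i=2\varphi+\max_{s\in\Sc}\frac{\hat m_i(y+s\one)-\hat m_i(y-s\one)}s,
  \qquad a_i=\gamma/b_i .
\]
\item Draw independent standard Gaussian vectors $g_0,\dots,g_{N-1}$. For
$0\le k\le N$, set
\[
  U^0_{k,i}=y_i+\sqrt{a_i/N}\sum_{j<k}g_{j,i}.
\]
\item For $r=0,\dots,10\ell-1$, query $U^r_0,\dots,U^r_{N-1}$ in one round and
set
\[
  U^{r+1}_{k,i}=U^0_{k,i}+\frac{a_i}N\sum_{j<k}
  \big(\hat m_i(U^r_j)-\tfrac12\big).
\]
\item Replace $y$ with $U^{10\ell}_N$.
\end{enumerate}
At the end, query $y$ once more and return $\{i:\hat m_i(y)>1/2\}$.

The early iterates $U^r$ may be far from any typical trajectory, and we have no
bound on the covariance there. Fortunately, Lemma~\ref{lem:basic} holds for
perturbations of every size. The iteration therefore contracts as soon as the
susceptibilities are bounded along the single trajectory that it should converge
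to, and this is what Theorem~\ref{thm:stable} provides.

\begin{lemma}\label{lem:picard}
The vector $b$ from step 1 is admissible. Conditionally on everything up to that
step, the result $y'$ of step 4 can be coupled with the epoch $(Y_t)$ defined by
$y$ and $b$, so that $\|y'-Y_1\|_\infty\le2^{-8\ell}$ with probability at least
$1-2\xi$.
\end{lemma}

\section{An application to planar models}

The ferromagnetic Ising model without external field gives a labeling $\sigma$
of the vertices of a graph by $\pm1$ the weight
$\prod_{e=\{u,v\}}(1+v_e\,1_{\sigma_u=\sigma_v})$, where $v_e>0$. It can be
sampled in sequential polynomial time \citep{js93,rw99}. On planar graphs its
partition function can be computed in parallel using determinants. To our
knowledge, the best parallel samplers that work for all planar graphs and all
couplings still had depth polynomial in the number of vertices
\citep{agr,autospec}. Applying \algo to the random-cluster representation closes
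this gap.

\begin{coro}\label{coro:planar}
There is an RNC algorithm that, given a planar graph, positive rational weights
$v_e$ and $\eps>0$, samples from the zero-field ferromagnetic Ising model to
within total variation distance $\eps$.
\end{coro}

\section{Conclusion}

We have shown that in log-supermodular models a joint sample costs only
polylogarithmically many rounds of marginal inference, whereas general
distributions need polynomially many. The reason is that the response to a
uniform shift of the unary potentials determines a safe speed for every
variable, and these speeds stay safe throughout an epoch. Hence any accurate
parallel algorithm for the marginals of such models is also a parallel sampler.
We have not optimized the exponent of the logarithm. We do not know whether
conditional marginals alone would suffice, or whether the marginals of general
log-supermodular models can be approximated in polynomial time.

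\appendix

\section{Theory}

\subsection{Localization and susceptibilities}

The map $m$ is bounded and globally Lipschitz. Hence the integral form
of~\eqref{eq:sde} has a unique solution for every continuous path $B$, and the
solution depends continuously on that path.

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
It\^o's formula and $x_i^2=x_i$ give
\[
  de^{\ip{Y_t}x}=e^{\ip{Y_t}x}\sum_ix_i
  \big(a_im_i(Y_t)\,dt+\sqrt{a_i}\,dB_{t,i}\big).
\]
Summing against $P$, we get the same equation for $e^{\Lambda(Y_t)}$ with $x_i$
replaced by $m_i(Y_t)$. In the quotient the drift terms cancel, so
\[
  dP_{Y_t}(x)=P_{Y_t}(x)\sum_i\sqrt{a_i}\,\big(x_i-m_i(Y_t)\big)\,dB_{t,i}.
\]
This proves the martingale claims. Next,
$M_t=e^{\Lambda(Y_t+z)-\Lambda(Y_t)}=\sum_xP_{Y_t}(x)e^{\ip zx}$ satisfies
\[
  dM_t=M_t\sum_i\sqrt{a_i}\,\big(m_i(Y_t+z)-m_i(Y_t)\big)\,dB_{t,i}.
\]
Applying It\^o's formula to $\ln M_t$ gives the last claim.
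\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $s_0=2^{-3\ell}$, so that $n^2s_0\le\varphi$. For $s_0\le s\le2^\ell$ the
first bound follows by rounding $s$ up to an element of $\Sc$. For $s>2^\ell$ we
have $\delta_i(y,s)\le1\le\varphi s$.

For small $s$, let
$f(\theta)=\frac d{d\theta}m_i(y+\theta\one)=\sum_jC_{ij}(y+\theta\one)$. With
$X\sim P_{y+\theta\one}$ and $|X|=\sum_jX_j$, we have
\[
  |f'(\theta)|=\big|\E[(X_i-\E X_i)(|X|-\E|X|)^2]\big|\le n^2/4 .
\]
Since $\delta_i(y,s)=\int_{-s}^sf$, it follows that
$|\delta_i(y,s)/s-2f(0)|\le n^2s/4$. Hence both $2f(0)$ and $\delta_i(y,s)/s$,
for $0<s<s_0$, are at most $\delta_i(y,s_0)/s_0+n^2s_0/2\le\chi_i(y)$.

Finally, by~\eqref{eq:mono}, both $m_i(y+z)$ and $m_i(y)$ lie between
$m_i(y-\|z\|_\infty\one)$ and $m_i(y+\|z\|_\infty\one)$. Thus
\begin{equation}\label{eq:sandwich}
  |m_i(y+z)-m_i(y)|\le\delta_i(y,\|z\|_\infty),
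\end{equation}
which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Write
\[
  D(y,s)=\Lambda(y+s\one)+\Lambda(y-s\one)-2\Lambda(y)
  =\int_0^s\sum_i\delta_i(y,\theta)\,d\theta .
\]
As $\delta_i$ is nonnegative and nondecreasing,
$D(y,s)\le s\sum_i\delta_i(y,s)\le D(y,2s)$. Therefore
\begin{equation}\label{eq:phi}
  \frac14\sum_i\sum_{s\in\Sc}\frac{\delta_i(y,s)}s\ \le\ \Phi(y)\ \le\
  \sum_i\sum_{s\in2\Sc}\frac{\delta_i(y,s)}s .
\end{equation}
The left inequality gives $\sum_i\chi_i(y)\le4\Phi(y)+n\varphi$, and hence
$\sum_ib_i\le4\Phi(y)+3n\varphi$.

Let $f(t)=\E\,\Phi(Y_t)$. We apply Lemma~\ref{lem:ito} with $z=\pm s\one$ and
use $u^2+v^2\ge(u+v)^2/2$. We then use Cauchy--Schwarz and the right inequality
in~\eqref{eq:phi}. This gives
\[
  -f'(t)\ \ge\ \frac\gamma4\,\E\sum_i\sum_{s\in2\Sc}
  \frac{(\delta_i(Y_t,s)/s)^2}{b_i}
  \ \ge\ \frac{\gamma\,f(t)^2}{4\,|\Sc|\sum_ib_i}.
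\]
In particular $f$ is nonincreasing. The claim follows at once if
$f(0)\le n\varphi$ or if $f(1)\le f(0)/2$. Otherwise $\sum_ib_i\le7f(0)$ and
$f(t)\ge f(0)/2$ on $[0,1]$, so that
$-f'(t)\ge\gamma f(0)/(560\,\ell)=\beta f(0)$.
\end{proof}

\subsection{Euclidean perturbations}

To prove Lemma~\ref{lem:harnack} we need two auxiliary results. The model
$P_{y+s\one}$ may be in the middle of a phase transition. The first result says
that we can move it by at most $s$ in each coordinate to obtain a sub-Gaussian
model.

\begin{lemma}\label{lem:anchor}
Under the assumption of Lemma~\ref{lem:harnack}, for every $s>0$ there are
points $y^+$ and $y^-$ with
\[
  y+s\one\le y^+\le y+2s\one,\qquad y-2s\one\le y^-\le y-s\one,
\]
such that for all $z\in\R^n$,
\begin{equation}\label{eq:subg}
  \Lambda(y^\pm+z)-\Lambda(y^\pm)-\ip{m(y^\pm)}z\le\sum_j\kappa_jz_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
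Since $\Lambda$ is Lipschitz, the function
\[
  \psi(u)=\Lambda(y+u)-\ip{m(y)}u-\sum_j\kappa_j(u_j-s)^2
\]
has a global maximizer $u$. At this point
\begin{equation}\label{eq:stat}
  m_j(y+u)-m_j(y)=2\kappa_j(u_j-s)\qquad\text{for all }j .
\end{equation}
Let $r=\|u\|_\infty$. By~\eqref{eq:sandwich} the left side has absolute value at
most $\kappa_jr$, so $|u_j-s|\le r/2$. Hence $r\le s+r/2$, which gives
$r\le2s$ and then $u\ge0$. Now \eqref{eq:mono} and~\eqref{eq:stat} give
$u\ge s\one$. Set $y^+=y+u$. Expanding $\psi(u+z)\le\psi(u)$ and
substituting~\eqref{eq:stat} yields~\eqref{eq:subg}. The point $y^-$ is obtained
in the same way, with $-s$ in place of $s$.
\end{proof}

The second result writes a difference of marginals as the expectation of a
nonnegative quantity. It is an instance of the classical method of duplicate
variables \citep[see e.g.][]{lebowitz}.

\begin{lemma}\label{lem:pair}
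Let $y^-\le y^+$ and $i\in V$. There is a function $c:\{0,1,2\}^n\to[0,1]$ such
that, for every $z$,
\[
  m_i(y^++z)-m_i(y^-+z)=\E\,c(X+X'),
\]
where $X\sim P_{y^++z}$ and $X'\sim P_{y^-+z}$ are independent.
\end{lemma}

\begin{proof}
Condition on a value $\sigma=X+X'$ of positive probability. The conditional law
of $X$ is proportional to $Q(x)e^{\ip{y^+-y^-}x}$, where
$Q(x)=P(x)P(\sigma-x)$ is supported on the subcube of those $x$ for which
$\sigma-x\in\{0,1\}^n$. This law does not depend on $z$.

The map $x\mapsto\sigma-x$ exchanges meets and joins, so $Q$ is
log-supermodular. It is also invariant under this map, so after normalization
its mean is $\sigma/2$. Applying~\eqref{eq:mono} to $Q$, we get
$\E[X_i\mid\sigma]\ge\sigma_i/2$. Thus $c(\sigma)=\E[X_i-X_i'\mid\sigma]$ lies
in $[0,1]$ and has the required property. For the remaining $\sigma$ we set
$c(\sigma)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
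Take $y^\pm$ from Lemma~\ref{lem:anchor} and $c$ from Lemma~\ref{lem:pair}. Let
$X\sim P_{y^+}$ and $X'\sim P_{y^-}$ be independent. Write $c=c(X+X')$ and
\[
  T=\ip z{X+X'-m(y^+)-m(y^-)} .
\]
Jensen's inequality gives $\E e^T\ge1$, and~\eqref{eq:subg} gives
$\E e^{pT}\le\exp(2p^2\sum_j\kappa_jz_j^2)$. By monotonicity,
Lemma~\ref{lem:pair}, H\"older's inequality and $0\le c\le1$,
\[
  \delta_i(y+z,s)\le m_i(y^++z)-m_i(y^-+z)
  =\frac{\E[c\,e^T]}{\E e^T}
  \le(\E c)^{1-1/p}\,(\E e^{pT})^{1/p}.
\]
Finally, $\E c=m_i(y^+)-m_i(y^-)\le\delta_i(y,2s)$.
\end{proof}

We will use the lemma with $p=4\ell$. For $d\ge0$ we have
$d^{1-1/p}\le2\max\{d,2^{-4\ell}\}$. Hence, under the assumption of
Lemma~\ref{lem:harnack},
\begin{equation}\label{eq:harnack}
  \sum_j\kappa_jz_j^2\le\frac{\ln2}{8\ell}
  \quad\Longrightarrow\quad
  \delta_i(y+z,s)\le4\max\{\delta_i(y,2s),\,\varphi s\}
  \quad\text{for all }i\text{ and }s\in\Sc,
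\end{equation}
where we used that $\varphi s\ge2^{-4\ell}$ for $s\in\Sc$.

\subsection{Stability of the susceptibilities}

We use the following form of the Gaussian isoperimetric inequality
\citep{borell}. Let $\mathcal H_\rho$ be the set of absolutely continuous paths
$h:[0,1]\to\R^n$ with $h_0=0$ and $\int_0^1\|\dot h_t\|_2^2\,dt\le\rho^2$. If a
Borel set $\mathcal A$ of paths has Wiener measure at least $1/2$, then every
Borel set containing $\mathcal A+\mathcal H_\rho$ has measure at least
$1-e^{-\rho^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Put $K=65$ and $\rho^2=4\ell$. Let $\mathcal G(t,K')$ be the set of Brownian
paths for which $\chi_j(Y_u)\le K'b_j$ for all $j$ and all $u\le t$.

\emph{Step 1: a bound with constant probability.}
Fix $i$ and $s\in\Sc$. Let $Y^+$ and $Y^-$ solve~\eqref{eq:sde} with the same
speeds and the same Brownian motion as $Y$, but starting from $y\pm2s\one$. The
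difference $Y^+-Y$ is differentiable. By~\eqref{eq:mono}, its derivative is
nonnegative as long as the difference itself is. Hence $Y^+_u\ge Y_u+2s\one$ for
all $u$, and likewise $Y^-_u\le Y_u-2s\one$. Therefore
\[
  \delta_i(Y_u,2s)\le m_i(Y_u^+)-m_i(Y_u^-).
\]
The right side is a nonnegative martingale with initial value
$\delta_i(y,2s)\le4b_is$. By the maximal inequality, the event
\[
  \mathcal M_{i,s}=\{\delta_i(Y_u,2s)\le16\,b_is\text{ for all }u\le1\}
\]
has probability at least $3/4$.

\emph{Step 2: shifting a good path.}
Let $B\in\mathcal G(t,2K)$ and $h\in\mathcal H_\rho$. Let $Y$ and $Y'$ be the
solutions driven by $B$ and by $B+h$. Put $z_u=Y'_u-Y_u$ and
$w_u=A^{-1/2}z_u$, where $A=\mathrm{diag}(a)$. We claim that $\|w_u\|_2<2\rho$
for all $u\le t$.

By Lemma~\ref{lem:basic}, the assumption of Lemma~\ref{lem:harnack} holds at
every $Y_u$ with $u\le t$, with $\kappa_j=4Kb_j$. If $\|w_u\|_2\le2\rho$, then
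\[
  \sum_j\kappa_jz_{u,j}^2=4K\gamma\|w_u\|_2^2\le64K\gamma\ell
  \le\frac{\ln2}{8\ell}.
\]
So~\eqref{eq:harnack} applies to $\lambda z_u$ for every $\lambda\in[0,1]$. It
gives
\[
  \chi_j(Y_u+\lambda z_u)\le\varphi+8\kappa_j\le36Kb_j .
\]
By Lemma~\ref{lem:basic}, the nonnegative matrix $AC(Y_u+\lambda z_u)$ then has
row sums at most $18K\gamma$. The symmetric matrix
$A^{1/2}C(Y_u+\lambda z_u)A^{1/2}$ is similar to it, so its operator norm is at
most $18K\gamma$. Subtracting the equations for $Y'$ and $Y$, we have
\[
  w_u=h_u+\int_0^u\!\!\int_0^1
  A^{1/2}C(Y_v+\lambda z_v)A^{1/2}\,w_v\,d\lambda\,dv ,
\]
and $\|h_u\|_2\le\rho$. If $u\le t$ were the first time with
$\|w_u\|_2=2\rho$, we would get $\|w_u\|_2\le\rho+36K\gamma\rho<2\rho$. This
contradiction proves the claim.

Consequently~\eqref{eq:harnack} applies to $z_u$ for all $u\le t$. If in
addition $B\in\mathcal M_{i,s}$, then
\begin{equation}\label{eq:shifted}
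  \delta_i(Y'_u,s)\le64\,b_is\qquad\text{for all }u\le t .
\end{equation}

\emph{Step 3: amplification.}
Suppose that $\Pr[\mathcal G(t,2K)]\ge3/4$. Then
$\mathcal G(t,2K)\cap\mathcal M_{i,s}$ has probability at least $1/2$. By
isoperimetry and~\eqref{eq:shifted}, with probability at least $1-e^{-2\ell}$ we
have $\delta_i(Y_u,s)\le64b_is$ for all $u\le t$. We take a union bound over $i$
and $s\in\Sc$, and use $\varphi\le b_i$ and $5\ell ne^{-2\ell}\le\xi$. This
shows that
\begin{equation}\label{eq:boost}
  \Pr[\mathcal G(t,2K)]\ge\tfrac34
  \quad\Longrightarrow\quad
  \Pr[\mathcal G(t,K)]\ge1-\xi .
\end{equation}

\emph{Step 4: induction in time.}
Each $\chi_j$ is globally Lipschitz, and $Y$ has bounded drift and constant
diffusion coefficients. Hence there is a $t_0>0$, independent of $t$, with the
following property. With probability at least $7/8$, we have
$|\chi_j(Y_u)-\chi_j(Y_t)|\le Kb_j$ for all $j$ and all $u\in[t,t']$, where
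$t'=\min\{t+t_0,1\}$. Since $\xi\le1/8$, the bound
$\Pr[\mathcal G(t,K)]\ge1-\xi$ implies $\Pr[\mathcal G(t',2K)]\ge3/4$.
By~\eqref{eq:boost} it therefore implies $\Pr[\mathcal G(t',K)]\ge1-\xi$. The
event $\mathcal G(0,K)$ always holds, so we reach $t=1$ after finitely many
steps.
\end{proof}

\section{Proofs for Section~\ref{sec:algo} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:picard}]
Each quotient in step 1 differs from $\delta_i(y,s)/s$ by at most
$2\eta\,2^{3\ell}\le\varphi$, so $b$ is admissible.

Define the Euler trajectory, with exact marginals and the Gaussians of step 2,
by the recursion
\[
  \bar U_{k,i}=U^0_{k,i}+\frac{a_i}N\sum_{j<k}
  \big(m_i(\bar U_j)-\tfrac12\big).
\]
It has the law, at the times $k/N$, of the process~\eqref{eq:sde} with its drift
frozen at the last grid time $\underline t=\lfloor Nt\rfloor/N$. Both drifts are
bounded. By Girsanov's theorem, the Kullback--Leibler divergence of the epoch
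from the frozen process equals
\[
  \frac12\,\E\int_0^1\sum_ia_i
  \big(m_i(Y_t)-m_i(Y_{\underline t})\big)^2dt .
\]
Since $m_i(Y_t)$ is a martingale with values in $[0,1]$, this is at most
\[
  \frac1{2N}\sum_ia_i\,\E\big(m_i(Y_1)-m_i(y)\big)^2
  \le\frac1{2N}\sum_ia_iC_{ii}(y)\le\frac{\gamma n}{4N},
\]
where the last step uses Lemma~\ref{lem:basic}. By Pinsker's inequality, we can
couple the two so that $\bar U_k=Y_{k/N}$ for all $k$, with probability at least
$1-\xi$. By Theorem~\ref{thm:stable}, with probability at least $1-2\xi$ this
holds and, in addition, $\chi_i(\bar U_k)\le65b_i$ for all $i$ and $k$.

On this event, let $e_r=\max_k\|U^r_k-\bar U_k\|_\infty$. Because
$a_i\le\gamma2^\ell$, we have $e_0\le2^\ell$. Lemma~\ref{lem:basic}, applied at
the points $\bar U_j$, gives
\[
  a_i\,|\hat m_i(U_j^r)-m_i(\bar U_j)|\le a_i\,(130\,b_ie_r+\eta).
\]
Hence
\begin{equation}\label{eq:contract}
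  e_{r+1}\le130\gamma\,e_r+\gamma2^\ell\eta\le\tfrac12e_r+2^{-9\ell}.
\end{equation}
After $10\ell$ iterations, $e_{10\ell}\le3\cdot2^{-9\ell}\le2^{-8\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a suitable $c$ we have $\eta\le2^{-10\ell}$. The algorithm uses
$W(10\ell+1)+1=O(\ell^5)$ rounds. Each has at most
$\max\{N,2|\Sc|\}=\widetilde O(n/\eps^2)$ queries.

Let $y_w$ be the state after $w$ repetitions. Apply the coupling of
Lemma~\ref{lem:picard} in each repetition, and let $\mathcal E_w$ be the event
that the first $w$ couplings succeed. Then
$\Pr[\mathcal E_W]\ge1-2W\xi=1-\eps/5$.

\emph{The mixture is preserved.}
An exact epoch from $y$ satisfies $\E P_{Y_1}=P_y$. Hence
$\TV(\E P_{y_{w+1}},\E P_{y_w})\le2\xi+n2^{-8\ell}$. Summing over $w$ gives
$\TV(\E P_{y_W},P)\le\eps/4$.

\emph{The final model is close to a point mass.}
The variance of $|X|$ is at most $n^2/4$, so $0\le\Phi\le2\ell n^2$. Every
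coordinate of $m(y+s\one)+m(y-s\one)-2m(y)$ lies in $[-1,1]$, so $\Phi$ is
$n2^{6\ell}$-Lipschitz with respect to $\|\cdot\|_\infty$. Let
$f_w=\E[\Phi(y_w)1_{\mathcal E_w}]$. Lemma~\ref{lem:progress} and
$\beta\ge2^{-\ell}$ give
\[
  f_{w+1}\le(1-\beta)f_w+\beta n\varphi+n2^{-2\ell}
  \le(1-\beta)f_w+2\beta n\varphi .
\]
Thus $f_W\le2\ell n^2e^{-3\ell}+2n\varphi\le3n\varphi$.

\emph{Rounding.}
Let $\hat x$ be the output and let $q_i=P_{y_W}(X_i\ne\hat x_i)$. Since
$q_i\le1/2+\eta\le3/4$, we have $q_i\le4C_{ii}(y_W)\le2\chi_i(y_W)$. By
Lemma~\ref{lem:progress},
\[
  P_{y_W}(X\ne\hat x)\le8\Phi(y_W)+2n\varphi .
\]
So the law of $\hat x$ is within $\eps/5+26n\varphi\le\eps/4$ of $\E P_{y_W}$,
and therefore within $\eps/2$ of $P$.
\end{proof}

\paragraph{Finite precision.}
The algorithm draws $2^{O(\ell)}$ Gaussians. If $\ell_0$ is large enough, all of
them have absolute value at most $\ell$, except with probability $\eps/4$. In
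that case every query satisfies $\|y\|_\infty\le2^{O(\ell)}$. The slack
in~\eqref{eq:contract} absorbs an additional error of $2^{-10\ell}$ in every
iterate. Hence it suffices to generate the Gaussians and to carry out the
arithmetic with $O(\ell)$ bits, and the computation between the oracle calls is
in RNC.

\section{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n$ be large, and put
\[
  r=\lfloor n^{1/3}/\ln n\rfloor,\quad d=\lfloor n/r\rfloor,\quad
  \Delta=\sqrt d\,\ln n,\quad \tau=e^{-(\ln n)^2/18},\quad
  h_j=4\Delta(r+1-j).
\]
Since $r\Delta=o(d)$, we have $h_j+\Delta\le d\ln2$ for $1\le j\le r$.

\emph{The construction.}
Choose disjoint blocks $V_1,\dots,V_r\subseteq V$ of size $d$ uniformly at
random. Form a code $\mathcal C_j\subseteq\{0,1\}^{V_j}$ by including each word
independently with probability $e^{-h_j}$. Let
$w_j(x)=e^{h_j}1[x_{V_j}\in\mathcal C_j]$, which has mean one for each fixed
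$x$. With $\theta_r=1$ and $\theta_k=1/n$ for $k<r$, define
\begin{equation}\label{eq:hard}
  P^{[t]}(x)\ \propto\ \sum_{k=0}^r\theta_k\prod_{j\le\min\{k,t\}}w_j(x),
  \qquad P=P^{[r]}.
\end{equation}
The distribution $P^{[t]}$ depends only on the first $t$ blocks and codes.

\emph{A single block.}
Fix $y$ and the blocks. Let $\pi$ be the product distribution proportional to
$e^{\ip yx}$, and write $\pi(f)$ for the mean of $f$ under $\pi$. Let $H_j$ be
the entropy of $\pi$ on $V_j$, and let $R_j=\pi(w_j)$. Call a word $x_{V_j}$
\emph{typical} if $|-\ln\pi(x_{V_j})-H_j|\le\Delta/2$.

The quantity $-\ln\pi(x_{V_j})$ is a sum of $d$ independent terms. After an
exponential tilt with parameter $|\lambda|\le1/2$, term $i$ has variance at most
$y_i^2e^{-|y_i|/2}<9/4$. Chernoff's bound with $\lambda=\pm2\Delta/(9d)$ shows
that the atypical words have total probability at most $2\tau$. We get two facts
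about the random code.
\begin{itemize}
\item[(a)] Suppose that $H_j\ge h_j+\Delta$. Then typical words have probability
at most $e^{-h_j-\Delta/2}$. Let $f$ be a function on the block with values in
$[0,1]$. Using the second moment on typical words and the first moment on the
others,
\[
  \E\,|\pi(w_jf)-\pi(f)|\le e^{-\Delta/4}+4\tau\le5\tau .
\]
\item[(b)] Suppose that $H_j\le h_j-\Delta$. Then there are at most
$e^{h_j-\Delta/2}$ typical words. Except with probability
$e^{-\Delta/2}\le\tau$, none of them is in $\mathcal C_j$. In that case $R_j$
equals the contribution of the atypical words, a random variable with mean at
most $2\tau$.
\end{itemize}

\emph{A single query.}
Fix $t$, the first $t-1$ blocks and codes, and $y$. We claim that, except with
probability $n^{O(1)}\sqrt\tau$, the marginals of $P_y$ and $P_y^{[t]}$ differ
by at most $n^{O(1)}\sqrt\tau$.

Each $V_j$ with $j\ge t$ is a uniform $d$-subset of the remaining variables. By
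Hoeffding's inequality, except with probability $r\tau$, all $H_j$ with $j\ge t$
are within $\Delta$ of their common mean $\bar H$. Fix such blocks.

Suppose first that $\bar H\ge h_t-2\Delta$. Then (a) applies to every $j>t$. By
Markov's inequality, outside an event of the allowed probability,
$|\pi(w_jf)-\pi(f)|\le\sqrt\tau$ for all $j>t$, both for $f=1$ and for $f=x_i$
with $i\in V_j$. The mean under $\pi$ of each term of~\eqref{eq:hard}, with or
without an extra factor $x_i$, is a product over the blocks. Passing from
$P^{[t]}$ to $P$ therefore changes the normalizer and each unnormalized marginal
by at most $(1+\sqrt\tau)^r-1$ times the normalizer of $P_y^{[t]}$. The claim
follows.

Suppose now that $\bar H<h_t-2\Delta$. Then (b) applies to $j=t$. The terms with
$k<t$ are the same in both models, and their total mass under $\pi$ is at least
$\frac1n\prod_{j<t}R_j$. In either model, the terms with $k\ge t$ have mass at
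most
\[
  \Big(\prod_{j<t}R_j\Big)\cdot
  R_t\sum_{k\ge t}\Big(1+\prod_{t<j\le k}R_j\Big).
\]
The $R_j$ with $j\ge t$ are independent and have mean one. By (b) and Markov's
inequality, the second factor is at most $\sqrt\tau$, except with probability
$O(r\sqrt\tau)$. Both models are then within total variation distance
$n\sqrt\tau$ of their normalized common part. This proves the claim.

\emph{The whole algorithm.}
Consider the run in which every query of round $t$ is answered according to
$P^{[t]}$. In this run, the queries of round $t$ depend only on the coins of the
algorithm and on the first $t-1$ blocks and codes. Since $\tau$ is smaller than
any inverse polynomial, the claim shows that all answers are
$n^{-c'}$-accurate with probability $1-o(1)$. Let the actual oracle give this
answer whenever it is accurate, and the exact marginals otherwise. The two runs
then agree with probability $1-o(1)$.

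The first run has fewer than $r$ rounds, so it never uses $\mathcal C_r$. The
restriction of its output to $V_r$ lies in $\mathcal C_r$ with probability
$e^{-h_r}=o(1)$. On the other hand, (a) at $y=0$ shows that with probability
$1-o(1)$ all $R_j$ are within $\sqrt\tau$ of one. In that case
$P(x_{V_r}\in\mathcal C_r)\ge1-O(r/n)$. The expected total variation distance is
thus $1-o(1)$, and some choice of blocks and codes attains at least this value.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{coro:equiv}]
Marginals give samples by Theorem~\ref{thm:main}. The queried potentials are
polynomially bounded, and a randomized estimator can be made reliable by taking
medians of parallel repetitions. Samples give marginals by averaging. Partition
functions give marginals, because
$m_i(y)=\exp\big(\Lambda(y+(\ln2)e_i)-\Lambda(y)\big)-1$, where $e_i$ is the
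$i$-th unit vector.

It remains to obtain $\Z$ from marginals. Let $T=M+\ln(4n/\eps)$. Then
$\sum_Ae^{-F(A)-T|A|}\in[1,1+\eps/2]$, so $\ln\Z$ is within $\eps/2$ of
$\int_0^T\sum_im_i(-s\one)\,ds$. The integrand is monotone with values in
$[0,n]$. A Riemann sum with step $O(\eps/n)$ therefore has error $O(\eps)$, and
it needs a single round of polynomially many queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:planar}]
Let $P(A)\propto2^{k(A)}\prod_{e\in A}v_e$ be the random-cluster model, which is
log-supermodular. If we draw $A\sim P$ and give each connected component an
independent uniform sign, we obtain a sample from the Ising model \citep{es88}.
Connected components can be computed in NC.

The model $P_y$ is the random-cluster model with weights $v_ee^{y_e}$. Its
partition function $\Z$ equals that of the Ising model with the same weights. On
a planar graph this is, up to an explicit factor, a weighted count of the
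perfect matchings of an auxiliary planar graph \citep{fisher}. That count is the
square root of a determinant and is computable in NC \citep{vazirani}. The
marginal of an edge $e$ is $1-\Z'/\Z$, where $\Z'$ is the partition function
after deleting $e$.

The queried $y$ are polynomially bounded. We can therefore replace each
$e^{y_e}$ by a rational number of polynomial bit length, with inverse polynomial
relative error. This implements an $\eta$-accurate marginal oracle in NC, and
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
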